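# SCORE Can Reverse the Causal Order under Every Regular Non-Gaussian Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

SCORE orders the variables of a nonlinear additive noise model by repeatedly removing the node whose diagonal entry in the score Jacobian has the least variance. Its guarantee assumes Gaussian noise, but it performs well on non-Gaussian benchmarks. Montagna et al. (2023a) explain this by arguing that the variance grows with the number of children. We determine how far this robustness extends at the population level, when all noise terms share one *regular* law: a smooth positive density with suitable integrability. For every such law other than the Gaussian, we construct identifiable models on which SCORE reverses every edge of a complete graph. With mechanisms that are sums of univariate functions, the smallest variance of a node with $m$ children tends to zero. It is asymptotic to $Lm^{-1/3}$, except for log-gamma laws such as the Gumbel, where it is asymptotic to $Lm^{-1/2}$, and we compute $L$ in both cases. Failure also occurs for random mechanisms. Under a skewness condition on the noise, and for Gaussian process mechanisms whose bandwidth tends to infinity, the probability that the first selected node is a leaf tends to $2^{-r}$ on any graph with $r$ non-leaf nodes.

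## 1 Introduction

Additive noise models allow a causal graph to be identified from observational data (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). Many algorithms for these models also assume Gaussian noise, among them CAM (Bühlmann et al., 2014) and SCORE (Rolland et al., 2022). Montagna et al. (2023a) remove this assumption with NoGAM. To motivate it, they state that an algorithm which wrongly assumes Gaussianity may invert edges, and they support the statement with an example based on likelihood. Closest to our results, Schultheiss and Bühlmann (2023) prove that Gaussian likelihood with nonparametric regression typically prefers a wrong order in linear non-Gaussian models. Neither argument applies to SCORE, for which the evidence points the other way. SCORE is nearly as accurate as NoGAM in the non-Gaussian experiments of Montagna et al. (2023a), and later benchmarks find score matching robust to several violations of its assumptions (Montagna et al., 2023b). Related criteria use the variance of the score itself (Montagna et al., 2023c) or Fisher information (Xu et al., 2024; Kang et al., 2026).

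In their discussion of SCORE's robustness, Montagna et al. (2023a) argue that each child adds to the variance of its parent's Jacobian entry. They note that a negative covariance could undo this effect, but do not expect it to do so in general. We ask whether this reasoning can become a guarantee for some non-Gaussian noise. If different nodes have different noise laws it plainly cannot: a Gaussian source with a weak edge to a non-Gaussian child already misleads SCORE. We therefore give all nodes the same law, so that no node is favoured by its own noise. Even then the guarantee fails for every regular non-Gaussian law, and in the worst case children *reduce* the variance, at a rate that we determine. To our knowledge, neither fact was known.

Section 2 defines the model and the algorithm. Section 3 decomposes the variance and gives a two-variable example. Section 4 shows that the whole order can be reversed. Section 5 gives matching upper and lower bounds in the number of children. Section 6 treats Gaussian process mechanisms. The longer proofs are in the appendices.

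## 2 Background knowledge

**Model definition.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$, and let

$$X_k=f_k(\mathrm{PA}_k(\mathbf X))+N_k,\qquad N_1,\dots,N_d\ \text{i.i.d. with law }\nu . \tag{1}$$

The mechanisms $f_k$ are smooth, and each is nonconstant in each argument. We write $\mathrm{CH}_i$ for the children of $i$, and $N$ for a variable with law $\nu$.

**Noise assumptions.** We call $\nu$ *regular* if it has mean zero, a finite fourth moment and a positive $C^\infty$ density $p=e^g$ such that, for every $n\ge1$,

$$\int p^*(x)\,G_n(x)^n\,dx<\infty,\qquad p^*(x)=\sup_{|t|\le1}p(x+t),\quad G_n(x)=1+\max_{1\le j\le n}\sup_{|t|\le1}|g^{(j)}(x+t)|. \tag{2}$$

Examples are the centred Gaussian, logistic and Gumbel laws, finite Gaussian mixtures, and Student laws with more than four degrees of freedom. We assume regularity throughout. The Beta, Exponential, Gamma and Laplace laws are not covered.

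**Identifiability assumptions.** For a bivariate model, let $\pi(x,y)=\kappa(x)+g(y-f(x))$ be the log-density. Condition 1 of Montagna et al. (2023a) requires a certain differential equation to fail. Equivalently (Hoyer et al., 2009),

$$\partial_x(\pi_{xx}/\pi_{xy})\ne0\quad\text{at some point where }\pi_{xy}\neq0. \tag{3}$$

A multivariate model is *restricted* if the following holds for every edge $i\to k$ and every set $S\not\ni i,k$ of non-descendants of $k$ that contains the other parents of $k$. For some value $x_S$, the mechanism $f_k$ as a function of $x_i$, the law of $X_i$ given $X_S=x_S$, and $\nu$ satisfy (3). The graph of a restricted model with mechanisms nonconstant in each argument is identifiable (Peters et al., 2014, Definition 27 and Theorem 28). The leaf criterion of NoGAM is valid on restricted models (Montagna et al., 2023a, 2024). Appendix A shows that all our counterexamples are restricted.

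**Problem definition.** Let $s=\nabla\log p_{\mathbf X}$, and put

$$H_i=\partial_is_i(\mathbf X),\qquad T_i=\operatorname{Var}(H_i),$$

with $T_i=\infty$ if $H_i$ is not square integrable. SCORE removes a node minimizing $T_i$, recomputes these quantities from the marginal law of the remaining variables, and repeats. It returns the nodes in reverse order of removal. We study this population procedure. When its comparisons are strict, an implementation with consistent variance estimates makes the same choices with probability tending to one.

## 3 The variance of the score Jacobian

### 3.1 Decomposition over the children

With all functions evaluated at $N$, define

$$J=\mathbf E\,g'^2,\quad u=g''+J,\quad V=\mathbf E\,u^2,\quad C=\mathbf E\,ug',\quad K=\mathbf E\,u'^2,\quad c=\frac CJ,\quad V_0=V-\frac{C^2}{J}.$$

Integration by parts gives $\mathbf Eg'=\mathbf Eu=0$ and $\mathbf Eu'=-C$. The law is Gaussian exactly when $V=0$. For a non-Gaussian law, $K-C^2=\operatorname{Var}(g''')>0$, because $e^g$ is not integrable when $g$ is a cubic.

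Since $V_0=\mathbf E(u-cg')^2$, a non-Gaussian law has $V_0=0$ exactly when $g''+J=cg'$ with $c\ne0$. Solving this equation gives $p(x)\propto\exp(Jx/c-\beta e^{cx})$ for some $\beta>0$. We call these laws *log-gamma*. They include the Gumbel law, and they also occur among the exceptional cases of Zhang and Hyvärinen (2009). For them $u=J-\beta c^2e^{cx}$ is strictly concave and strictly monotone.

Fix a node $i$. For $k\in\mathrm{CH}_i$ write $a_k=\partial_if_k$ and $b_k=\partial_i^2f_k$. Differentiating $\log p_{\mathbf X}=\sum_kg(x_k-f_k)$ twice gives

$$H_i=g''(N_i)+\sum_{k\in \mathrm{CH}_i}\big[a_k^2\,g''(N_k)-b_k\,g'(N_k)\big]. \tag{4}$$

In particular, **every leaf has $T_i=V$**. For fixed numbers $a,b$,

$$\operatorname{Var}\big(a^2g''(N)-bg'(N)\big)=V_0a^4+J(b-ca^2)^2 .$$

Suppose that all $a_k$ are functions of $X_i$ alone. Given $(X_i,N_i)$, the summands in (4) are then independent, with means $-Ja_k^2$. Hence

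$$\boxed{T_i=\operatorname{Var}\Big(u(N_i)-J\sum_ka_k^2\Big)+\sum_k\mathbf E\big[V_0a_k^4+J(b_k-ca_k^2)^2\big].} \tag{5}$$

For $a\in C^1(\mathbb R)^m$, let $\mathcal E(a)$ be the right side of (5) with $a_k=a_k(N_i)$ and $b_k=a_k'(N_i)$. This is the variance at the centre of a star whose mechanisms have derivatives $a_1,\dots,a_m$.

Call $i$ *separable* if each $a_k$ depends only on $X_i$ and non-descendants of $i$. Every node is separable when the mechanisms are sums of univariate functions, as in CAM, and also when $\mathcal G$ is a polytree.

**Lemma 1.** *Consider model (1).*

1. *If $k$ is the last child of $i$ in some topological order, then $T_i\ge J\,\mathbf E(b_k-ca_k^2)^2$.*
2. *If $i$ is separable and has $m$ children, then $T_i\ge\inf_{a\in C^1(\mathbb R)^m}\mathcal E(a)$.*

*Proof.* For the first claim, condition on all noise terms preceding $k$. Only $N_k$ remains random in (4). For the second, condition on the non-descendants of $i$. Then $X_i$ is a translate of $N_i$, and the conditional variance has the form $\mathcal E(a)$. In both cases apply the law of total variance. ∎

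**Discussion.** For linear mechanisms, (4) gives $T_i=V(1+\sum_ka_k^4)$. In that case the argument of Montagna et al. (2023a) is exact, and SCORE is correct for every regular non-Gaussian $\nu$. With nonlinear mechanisms, the squared slopes in the first term of (5) can cancel the node's own contribution $u(N_i)$.

### 3.2 A two-variable example

**Example 1.** Let $N_1,N_2$ be centred standard Gumbel variables, and set

$$X_1=N_1,\qquad X_2=-\tfrac1{10}(1+X_1)^2+N_2 .$$

Here $J=V=1$, $c=-1$, $V_0=0$ and $u(N_1)=1-W$, where $W$ is standard exponential and $N_1=-\log W+\mathbf E\log W$. For $Z=1+N_1$,

$$\mathbf EZ^2=1+\tfrac{\pi^2}6,\qquad \mathbf EZ^4=1+\pi^2+8\zeta(3)+\tfrac{3\pi^4}{20},\qquad \operatorname{Cov}(W,Z^2)=-2.$$

Equation (5) gives

$$T_1=1-\frac3{25}-\frac{2\,\mathbf EZ^2}{125}+\frac{2\,\mathbf EZ^4-(\mathbf EZ^2)^2}{625}\approx0.939<1=T_2 .$$

SCORE therefore selects the cause as the leaf.

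## 4 Reversal under non-Gaussian noise

Consider one edge with mechanism $\varepsilon\phi$, where $\phi'$ is smooth and compactly supported. By (5), the source has variance

$$V-Jq(\phi)\,\varepsilon^2+O(\varepsilon^3),\qquad q(\phi)=2\,\mathbf E[u\phi'^2]-\mathbf E\,\phi''^2 .$$

If $\nu$ is not Gaussian, we can choose $v\in C_c^\infty$ with $\mathbf E[uv]>0$. Since $\mathbf Eu=0$, the choice $\phi'=1+tv$ gives

$$q=4t\,\mathbf E[uv]+O(t^2)>0$$

for small $t>0$. This is the trial-function argument by which a nonzero potential of mean zero creates a bound state in one dimension (Simon, 1976).

Now multiply $\phi'$ by $\chi(x/R)$, where $\chi\in C_c^\infty$ equals one near the origin. By dominated convergence, $q$ stays positive for large $R$. After adding a constant, we obtain a bounded smooth $\phi$ with

$$\phi'\in C_c^\infty,\qquad \mathbf E\,\phi(N)=0,\qquad q(\phi)>0. \tag{6}$$

This single function defeats every step of the algorithm.

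**Theorem 1.** *Let $\nu$ be regular and non-Gaussian, and let $\phi$ satisfy (6). For every $d\ge2$ and all sufficiently small $\varepsilon>0$, the model*

$$X_k=\varepsilon\sum_{j<k}\phi(X_j)+N_k,\qquad k=1,\dots,d, \tag{7}$$

*is restricted, and SCORE returns the order $d,d-1,\dots,1$ without ties. All $d(d-1)/2$ edges are reversed. The same holds if the variables are first standardized.*

The proof is in Appendix B. After the first mistake the removed nodes act as hidden confounders, so (5) no longer applies directly. The proof shows that, to second order in $\varepsilon$, they affect all remaining nodes equally.

**Corollary 1.** *Let $\nu$ be regular. SCORE returns a topological order for every restricted model (1) with mechanisms nonlinear in each argument if and only if $\nu$ is Gaussian.*

*Proof.* Necessity is Theorem 1. Sufficiency is due to Rolland et al. (2022). It also follows from Lemma 1, since $V=c=0$ and $\mathbf Eb_k^2>0$. ∎

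**Discussion.** No smallness condition on the departure from Gaussianity restores the guarantee. The failure belongs to the variance criterion and does not make the models hard for other methods. For example, (4) gives $\mathbf EH_i=-J(1+\sum_k\mathbf Ea_k^2)$. With identically distributed noise the *mean* therefore identifies leaves, as in the approach of Xu et al. (2024).

## 5 Variance and the number of children

Theorem 1 uses weak edges, and its variance gaps are small. We now determine how large the failure can be. Let $v_m(\nu)$ be the infimum of $T_i$ over all models (1) and all separable nodes with $m$ children.

**Theorem 2.** *Let $\nu$ be regular and non-Gaussian.*

1. *If $\nu$ is not log-gamma, then*
$$\lim_{m\to\infty}m^{1/3}v_m(\nu)=\min_{\alpha>0}\left\{V_0\alpha^4+\frac{K-C^2+C^2(1-2\alpha^3)_+^2}{4J\alpha^2}\right\}.$$
2. *If $\nu$ is log-gamma, then*
$$\lim_{m\to\infty}m^{1/2}v_m(\nu)=\min_{\alpha>0}\ \frac J{\alpha^2}\operatorname{Var}\!\left(\frac{u'(N)}{2J}-3c^2\alpha^4N\right).$$

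*Both limits are positive and finite. Both are attained asymptotically by the sources of restricted models on star graphs.*

The proof is in Appendix C. For symmetric noise $C=0$, and the first constant is $\frac34(VK^2/J^2)^{1/3}$.

**Example 2.** The standard logistic law has $J=1/3$, $V=1/45$ and $K=2/105$. Hence

$$v_m/V\sim\tfrac34\left(\tfrac{18}7\right)^{2/3}m^{-1/3}\approx1.41\,m^{-1/3}.$$

For the Gumbel law,

$$v_m/V\sim m^{-1/2}\min_{t>0}\left\{\tfrac1{4t}+3t+\tfrac{3\pi^2}2t^3\right\}\approx1.95\,m^{-1/2}.$$

**Discussion.** Suppose each child has slope of size about $\delta$. To cancel $u$, the children need curvature of order $1/(m\delta)$ each. The sum in (5) is then of order

$$V_0\,m\delta^4+\frac1{m\delta^2},$$

which is smallest at $\delta\asymp m^{-1/3}$. For log-gamma noise the first cost vanishes. However, keeping $b_k$ close to $ca_k^2$ makes $\sum_ka_k^2$ convex, whereas $u$ is concave. This mismatch limits the slopes to order $m^{-1/4}$.

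Thus a source with many children can have a nearly constant Jacobian entry, which is SCORE's certificate for a leaf, while every true leaf keeps variance $V$. Replacing the variance by the mean absolute deviation does not help. Neither does any other dispersion measure that is positive at the law of $g''(N)$ and tends to zero with the variance.

## 6 Gaussian process mechanisms

The preceding examples were designed to mislead SCORE. We now draw the mechanisms as in the experiments of Montagna et al. (2023a), but let the bandwidth vary.

Fix a DAG with $r\ge1$ non-leaf nodes. For each non-source $k$, let $F_k$ be an independent centred Gaussian process on the parent coordinates, with covariance $e^{-\|x-x'\|^2/2}$. Put $f_k(x)=F_k(x/\ell)$, and put $f_k=0$ at sources. Probabilities below refer to the draw of the mechanisms.

**Theorem 3.** *Let $\nu$ be regular. For each $\ell>0$, the model is almost surely restricted.*

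1. *As $\ell\to0$, SCORE returns a topological order with probability tending to one.*
2. *Suppose that $\gamma=\mathbf E[Ng''(N)]\ne0$. As $\ell\to\infty$, the probability that the first removed node is a leaf tends to $2^{-r}$.*

The proof is in Appendix D.

**Discussion.** The condition $\gamma\neq0$ fails for symmetric laws. It holds for all log-gamma laws, since $u$ is then strictly monotone. The first part shows how SCORE can be robust: rapidly varying mechanisms produce large variances at non-leaves. With slowly varying mechanisms, each non-leaf instead falls below the leaves according to an independent fair coin. On a chain, the limiting success probability of the first step is $2^{-(d-1)}$, compared with $1/d$ for a uniformly random choice. These are population limits, and the gaps in the second part have order $\ell^{-3}$. The theorem makes no claim about the unit bandwidth used in the cited experiments.

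## 7 Conclusion

Among regular noise laws, the guarantee of SCORE for nonlinear mechanisms holds only for the Gaussian, even when all nodes have the same noise. Under every other regular law, SCORE can reverse a complete graph. The variance at a separable node with $m$ children can fall to order $m^{-1/3}$, or $m^{-1/2}$ for log-gamma noise, and no lower. Our upper bounds apply to general additive noise models, since stars are among them. The sharp rate for non-separable nodes remains open.

## Appendix A. Identifiability of the examples

The next lemma is in the spirit of the classification by Zhang and Hyvärinen (2009). We prove the form that we need.

**Lemma 2.** *If $f$ is smooth, nonconstant and has a critical point, then (3) holds for every smooth $\kappa$.*

*Proof.* We have

$$\pi_{xx}=\kappa''+f'^2g''-f''g',\qquad \pi_{xy}=-f'g''.$$

Let $x_0$ be a finite endpoint of a component $I$ of $\{f'\ne0\}$, so that $f'(x_0)=0$. Choose distinct $n_1,n_2$ in an interval on which $g''\ne0$. Then $g'(n_1)\neq g'(n_2)$. Put $y_j=n_j+f(x_0)$.

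If (3) fails, there are constants $\lambda_j$ with $\pi_{xx}(x,y_j)=\lambda_j\pi_{xy}(x,y_j)$ for $x\in I$ near $x_0$. Subtracting the two equations eliminates $\kappa''$ and gives

$$f''(x)\big[g'(y_1-f(x))-g'(y_2-f(x))\big]=O(|f'(x)|).$$

The bracket is bounded away from zero near $x_0$. Grönwall's inequality and $f'(x_0)=0$ then force $f'=0$ on part of $I$, a contradiction. ∎

The lemma applies directly to Example 1. In Theorems 1 and 2, each edge function has a nonzero, compactly supported derivative. In Theorem 3, take $x_S=0$. The restriction of $F_k$ to a coordinate axis is almost surely non-monotone, because its derivative is a nondegenerate, centred, stationary ergodic Gaussian process.

It remains to check that the conditional densities are smooth and positive. We use the standard fact that the $F_k$ are almost surely smooth, with every derivative growing more slowly than any positive power of $\|x\|$. This follows from Gaussian tail bounds for suprema on unit cubes and the Borel–Cantelli lemma. The mechanisms in Theorems 1 and 2 have bounded derivatives. By (2), in all three theorems every partial derivative of the joint density is therefore integrable. All marginal densities are then smooth by Sobolev embedding, and they are positive because the joint density is continuous and positive. Lemma 2 now shows that the models are restricted.

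## Appendix B. Proof of Theorem 1

Fix $i$, and suppose that nodes $1,\dots,i-1$ have been removed. We show that $i$ is the unique minimizer on $S=\{i,\dots,d\}$.

Embed (7) in a two-parameter family. Give weight $\eta$ to all edges leaving removed nodes, and weight $\varepsilon$ to all other edges. Each retained variable then receives the same hidden shift

$$Z_\eta=\eta\sum_{j<i}\phi(X_j).$$

This shift is independent of $N_i,\dots,N_d$. It is $O(\eta)$ uniformly in the noise, and its $\eta$-derivatives are bounded for $|\eta|\le 1$. The density of $X_S$ is

$$p_S(x;\eta,\varepsilon)=\mathbf E\prod_{k\in S}p\Big(x_k-Z_\eta-\varepsilon\sum_{i\le j<k}\phi(x_j)\Big). \tag{8}$$

For $l\in S$, let $h_l=\partial_l^2\log p_S$ and

$$T_l(\eta,\varepsilon)=\int h_l^2\,p_S-\Big(\int h_l\,p_S\Big)^2 .$$

**Smoothness.** For small parameters, all shifts in (8) are at most one in absolute value. Take any derivative of order at most five, in $(x,\eta,\varepsilon)$, of the product in (8). It equals that product times a polynomial in shifted derivatives of $g$, with bounded coefficients. Hence, for some constants $M$ and $n$,

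$$\frac{|\partial^\beta p_S|}{p_S}\le M\prod_kG_n(x_k)^n\quad(|\beta|\le5),\qquad p_S\le\prod_kp^*(x_k).$$

The parameter derivatives of $h_lp_S$ and $h_l^2p_S$ up to order three are $p_S$ times polynomials in these ratios. By (2) they have a common integrable majorant. Thus $T_l$ is $C^3$ near $(0,0)$.

**Separating the parameters.** By (6),

$$\mathbf E\,\partial_\eta Z_\eta\big|_{\eta=0}=\sum_{j<i}\mathbf E\,\phi(N_j)=0.$$

So $\partial_\eta p_S(x;0,\varepsilon)=0$ for all $x$ and $\varepsilon$, and therefore $\partial_\eta T_l(0,\varepsilon)=0$. It follows that $\partial_\eta\partial_\varepsilon T_l=O(|\eta|)$. Integrating over a square,

$$T_l(\varepsilon,\varepsilon)=T_l(\varepsilon,0)+T_l(0,\varepsilon)-V+O(\varepsilon^3).$$

**Comparing the nodes.** When the second parameter is zero, (8) is exchangeable. Thus $T_l(\varepsilon,0)$ does not depend on $l$.

When the first parameter is zero, $X_S$ follows model (1). Node $l$ has $d-l$ children, and $X_l=N_l+O(\varepsilon)$ uniformly. Equation (5) gives

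$$T_l(0,\varepsilon)=V-Jq(\phi)(d-l)\varepsilon^2+O(\varepsilon^3).$$

Consequently,

$$T_l(\varepsilon,\varepsilon)-T_i(\varepsilon,\varepsilon)=Jq(\phi)(l-i)\varepsilon^2+O(\varepsilon^3).$$

For small $\varepsilon$ this is positive for all of the finitely many pairs $l>i$. By induction, SCORE removes $1,2,\dots,d$ in turn.

**Standardization.** Standardizing multiplies $T_l$ by $\operatorname{Var}(X_l)^2$. Since

$$\operatorname{Var}X_l=\operatorname{Var}N+(l-1)\varepsilon^2\operatorname{Var}\phi(N)+O(\varepsilon^3),$$

the comparisons are unchanged for small $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

For $a\in C^1(\mathbb R)^m$, write

$$P_j=\sum_ka_k^j,\qquad e_k=a_k'-ca_k^2,\qquad D=\sum_ke_k^2,\qquad Y=\sum_ka_ke_k .$$

Expectations are taken under $\nu$. Then

$$\mathcal E(a)=\operatorname{Var}(u-JP_2)+V_0\,\mathbf EP_4+J\,\mathbf ED, \tag{9}$$

$$P_2'=2cP_3+2Y,\qquad P_3'=3cP_4+3\sum_ka_k^2e_k. \tag{10}$$

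Let $\lambda=m^{-1/3}$ in case 1 and $\lambda=m^{-1/2}$ in case 2. Let $L$ be the claimed limit. In each case the expression being minimized is continuous, positive, and diverges as $\alpha\to0$ or $\alpha\to\infty$. So the minimum exists and $L>0$.

### C.1 Upper bounds

It suffices to find smooth nonzero $a_k\in L^4(\nu)$, with $a_k'\in L^2(\nu)$, such that $\mathcal E(a)=(L+o(1))\lambda$. Indeed, replacing $a_k$ by $a_k\chi(\cdot/R)$ changes $\mathcal E$ arbitrarily little as $R\to\infty$. The resulting functions are the derivatives of the mechanisms of a star, which is restricted by Appendix A.

Below, $\alpha$ is the minimizer, and remainders that are functions of $x$ are measured in $L^2(\nu)$.

**Case 1.** Put $\theta=-\min\{1,1/(2\alpha^3)\}$. Choose signs $\sigma_k=\pm1$ with average $\theta+O(1/m)$, and define

$$w=\frac u{2J\alpha}-\theta c\alpha^2x,\qquad a_k=\sigma_k\alpha\lambda+\lambda^2(c\alpha^2x+\sigma_kw).$$

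Using $m\lambda^3=1$, we obtain

$$P_2=\text{const}+u/J+O(\lambda),\qquad e_k=\sigma_k\lambda^2w'+O(\lambda^3),\qquad \mathbf EP_4=(\alpha^4+o(1))\lambda .$$

Therefore $\mathcal E(a)/\lambda\to V_0\alpha^4+J\,\mathbf Ew'^2$. Since $\mathbf Eu'=-C$,

$$J\,\mathbf Ew'^2=\frac{\mathbf E(u'-2\theta C\alpha^3)^2}{4J\alpha^2}=\frac{K-C^2+C^2(1+2\theta\alpha^3)^2}{4J\alpha^2}.$$

As $1+2\theta\alpha^3=(1-2\alpha^3)_+$, the limit is $L$.

**Case 2.** Here $x$ and $u$ have moments of all orders. Put $\varepsilon=m^{-1/4}$ and $t=\mathbf Eu'/J$. Choose signs with

$$2c\alpha^3\varepsilon^3\sum_k\sigma_k=t+O(\varepsilon^3).$$

This is possible for large $m$, since it requires $\sum_k\sigma_k=O(m^{3/4})$. Define $w$ and $a_k$ by

$$tx+c^2\alpha^4x^2+2\alpha w=u/J,\qquad a_k=\sigma_k\alpha\varepsilon+c\alpha^2\varepsilon^2x+\sigma_k\varepsilon^3w .$$

Then

$$a_k^2=\alpha^2\varepsilon^2+2\sigma_kc\alpha^3\varepsilon^3x+\varepsilon^4(c^2\alpha^4x^2+2\alpha w)+2\sigma_kc\alpha^2\varepsilon^5xw+\varepsilon^6w^2 .$$

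Summing over $k$ and using $m\varepsilon^4=1$ gives $P_2=\text{const}+u/J+O(\varepsilon^2)$. Also,

$$e_k=\sigma_k\varepsilon^3(w'-2c^2\alpha^3x)+O(\varepsilon^4)=\frac{\sigma_k\varepsilon^3}{\alpha}\Big(\frac{u'}{2J}-\frac t2-3c^2\alpha^4x\Big)+O(\varepsilon^4).$$

The last bracket has mean zero. Since $V_0=0$ and $m\varepsilon^6=\lambda$, equation (9) gives $\mathcal E(a)/\lambda\to L$.

### C.2 Lower bounds

By Lemma 1, it suffices to consider a sequence with $m\to\infty$ and $\mathcal E(a)/\lambda\to L'<\infty$, and to show $L'\ge L$. We pass to subsequences freely. By (9),

$$P_2-\mathbf EP_2\to u/J\ \text{ in }L^2(\nu),\qquad \mathbf ED/\lambda\to\delta<\infty. \tag{11}$$

Since $p$ is bounded below on compact sets, bounds under $\nu$ imply local bounds under Lebesgue measure.

**A common step.** In each case we will show that $\lambda\,\mathbf EP_2$ is bounded. Let $\mu$ be its limit. By (11), $\lambda P_2\to\mu$ in $L^2(\nu)$.

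Cauchy–Schwarz gives $|Y|\le\sqrt{P_2D}$. Hence $\mathbf E|Y|=O(1)$, and the signed measures $Y\,d\nu$ have a vague limit. For $\psi\in C_c^\infty$,

$$(\mathbf E\,\psi Y)^2\le\mathbf E[\psi^2P_2]\;\mathbf ED\longrightarrow\mu\delta\,\mathbf E\psi^2 .$$

By the Riesz representation theorem, there is $y\in L^2(\nu)$ such that

$$Y\to y\ \text{ in distributions},\qquad \mathbf Ey^2\le\mu\delta. \tag{12}$$

**Case 1.** Since $V_0>0$, we may assume that $\mathbf EP_4/\lambda\to\alpha^4<\infty$. The inequality $P_2^2\le mP_4$ shows that $\lambda\,\mathbf EP_2$ is bounded and that $\mu\le\alpha^2$. Moreover,

$$\limsup\mathbf E|P_3|\le\lim\sqrt{\mathbf EP_2\,\mathbf EP_4}\le\alpha^3,$$

and by (10),

$$\mathbf E|P_3'|\le3|c|\,\mathbf EP_4+3\sqrt{\mathbf EP_4\,\mathbf ED}\to0 .$$

So $P_3$ converges locally uniformly to a constant $\tau$, and $|\tau|\le\alpha^3$ by Fatou's lemma.

Taking limits in the first identity of (10) gives $y=u'/(2J)-c\tau$. Thus

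$$\mathbf Ey^2=\frac{K-C^2+C^2(1+2\tau)^2}{4J^2}\ \ge\ \frac{K-C^2+C^2(1-2\alpha^3)_+^2}{4J^2}>0.$$

By (12), $\alpha>0$ and $\delta\ge\mathbf Ey^2/\alpha^2$. Equation (9) now gives $L'\ge V_0\alpha^4+J\delta\ge L$.

**Case 2.** Now (9) does not control $P_4$ directly. Combining the two identities in (10), for $\psi\in C_c^\infty$,

$$\int\psi''P_2\,dx=6c^2\int\psi P_4\,dx+6c\int\psi\sum_ka_k^2e_k\,dx-2\int\psi'Y\,dx. \tag{13}$$

Take $\psi=\chi^4$, for any nonzero $\chi\in C_c^\infty$ with $0\le\chi\le1$, and put $Z=\int\psi P_4\,dx$. We bound the other three terms of (13), with constants depending on $\chi$.

- The left side is $O(1)$, by (11) and $\int\psi''=0$.
- The middle term on the right is $O(\sqrt{\lambda Z})$, by Cauchy–Schwarz.
- The inequality $P_2\le\sqrt{mP_4}$ gives $\int\chi^2P_2\,dx=O(\sqrt{mZ})$. Since $|\psi'|=O(\chi)$, the last term is $O((mZ)^{1/4}\lambda^{1/2})=O(Z^{1/4})$.

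As $c\ne0$, we get $Z=O(1+Z^{1/2}+Z^{1/4})$, so $Z=O(1)$. Hence $\int\chi^2P_2\,dx=O(1/\lambda)$. Together with (11), this shows that $\lambda\,\mathbf EP_2$ is bounded, so (12) applies.

Since $\chi$ was arbitrary, $P_4$ is locally bounded in $L^1$, and therefore $\sum_ka_k^2e_k\to0$ locally in $L^1$. Also $P_4\ge(\lambda P_2)^2$, and the right side tends to $\mu^2$ in $L^1(\nu)$. Taking limits in (13) for every $\psi\ge0$ gives, in distributions,

$$y'\le y_0',\qquad y_0=\frac{u'}{2J}-3c^2\mu^2x .$$

Thus $y-y_0$ agrees almost everywhere with a nonincreasing function. The function $y_0$ is strictly decreasing, because $u$ is strictly concave. Two nonincreasing functions of $N$ have nonnegative covariance, so

$$\mu\delta\ge\mathbf Ey^2\ge\operatorname{Var}y\ge\operatorname{Var}y_0>0 .$$

Setting $\alpha^2=\mu$, we conclude that $L'\ge J\delta\ge J\operatorname{Var}(y_0)/\alpha^2\ge L$. ∎

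## Appendix D. Proof of Theorem 3

**Small bandwidth.** Let $i$ be a non-leaf, and let $k$ be its last child in a topological order. Put $W=\partial_i^2F_k-c(\partial_iF_k)^2$. By Lemma 1,

$$T_i\ge J\ell^{-4}\,\mathbf E\big[W(\mathrm{PA}_k(\mathbf X)/\ell)^2\,\big|\,F\big],$$

where $F$ denotes all the mechanisms.

When mechanisms and noise are both random, $\mathrm{PA}_k(\mathbf X)$ is independent of $F_k$. By stationarity, $W(\mathrm{PA}_k(\mathbf X)/\ell)$ has the law of $W(0)$. This law has no atoms, because $\partial_iF_k(0)$ and $\partial_i^2F_k(0)$ are independent nondegenerate Gaussians. Hence $\rho_\ell=\mathbb P(|W(0)|\le\ell)\to0$.

By Markov's inequality, with probability at least $1-2\rho_\ell$ over $F$, the event $|W(\mathrm{PA}_k(\mathbf X)/\ell)|>\ell$ has conditional probability at least $1/2$. For such $F$ and small $\ell$,

$$T_i\ge J\ell^{-2}/2>V.$$

As long as only leaves have been removed, the remaining variables follow the same model on an ancestral set. A union bound over the finitely many ancestral sets and their non-leaves proves the first claim.

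**Large bandwidth.** Fix mechanisms with the smoothness and growth properties stated in Appendix A. Uniformly in $\ell\ge1$, we have $\|\mathbf X\|\le M(1+\|\mathbf N\|)$ for some $M=M(F)$. As $\ell\to\infty$, each $X_j$ converges pointwise to $N_j$ plus a constant.

Let $i$ be a non-leaf, and let $R_i$ be the sum in (4). Since $a_k=\ell^{-1}\partial_iF_k$ and $b_k=\ell^{-2}\partial_i^2F_k$, we have $\|R_i\|_{L^2}=O(\ell^{-2})$. For each child $k$, the noise $N_k$ is independent of $(N_i,a_k,b_k)$. Therefore

$$T_i=V-2J\sum_{k\in\mathrm{CH}_i}\mathbf E[u(N_i)a_k^2]+O(\ell^{-4}).$$

Put $\Psi_k=(\partial_iF_k)^2$. Since $\mathbf Eu=0$,

$$\ell^3\,\mathbf E[u(N_i)a_k^2]=\mathbf E\Big[u(N_i)\,\ell\big(\Psi_k(\mathrm{PA}_k(\mathbf X)/\ell)-\Psi_k(0)\big)\Big].$$

The integrand is dominated by a constant times $|u(N_i)|(1+\|\mathbf N\|)^2$, which is integrable. Also $\mathbf E[u(N_i)N_j]$ equals $\gamma$ if $j=i$, and zero otherwise. By dominated convergence, the last display tends to $\gamma\,\partial_i\Psi_k(0)$. Thus, almost surely,

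$$\ell^3(T_i-V)\to-4J\gamma\,\xi_i,\qquad \xi_i=\sum_{k\in\mathrm{CH}_i}\partial_iF_k(0)\,\partial_i^2F_k(0).$$

Each $\xi_i$ is almost surely nonzero. Reflecting coordinate $i$ in all mechanisms preserves their joint law, changes the sign of $\xi_i$, and leaves every other $\xi_j$ unchanged. The $r$ signs are therefore independent and uniform.

All leaves have variance $V$. So, almost surely, for all large $\ell$ the first removed node is a leaf exactly when $\gamma\xi_i<0$ for every non-leaf $i$. This event has probability $2^{-r}$. ∎
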